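# The Shape of Optimal Incorrect Beliefs in Star Networks: A Staircase and a Sawtooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a star network in which $N$ selfish agents vote on a binary hypothesis, each under its own belief about the prior. A fusion agent, who supposes that everyone shares its belief, combines the votes with a private signal. Computations for small networks have suggested that the risk-minimizing beliefs are smooth monotone functions of the true prior, with the local agents close to a Prelec reweighting curve. We ask whether they are continuous at all. For Gaussian noise of any variance and large $N$, they are not. In log-odds and after scaling by $N$, the optimal fusion belief is a descending staircase and the optimal local belief is a sawtooth. We find both explicitly.

It follows that a large even committee should not be told the truth about a fair coin, and that for an interval of priors all of its agents should favor the less likely hypothesis. We also determine the optimal risk beyond its exponent. It exceeds the risk of a fully cooperative team by a relative amount of order $N^{-4}$.

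## I. Introduction

Consider a chair who collects the votes of a committee and then decides. Each member votes for the alternative that seems best under a personal estimate of the odds. The chair has evidence of her own, and reads the votes as though every member had started from her estimate. An organizer who knows the true odds may brief each person as he likes. What should he tell them?

Seo, Raman, and Varshney [1] introduced this model and showed that the truth is generally the wrong briefing. For unit-variance Gaussian noise and at most ten members, they plotted the optimal beliefs against the true prior. The members' curve is increasing and is well fitted by the Prelec function of prospect theory [2]. The chair's curve is decreasing, or *contrarian*. For large committees they showed that a constant belief attains the best risk exponent. Many beliefs share that exponent, so this does not determine the curves.

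We ask what the curves are, and in particular whether they are continuous. One would expect so, since the chair's Gaussian signal breaks every tie and the risk is a smooth function of the beliefs.

We make two contributions. First, Thm. 1 determines the optimal beliefs in large Gaussian networks, with the optimization taken over all $N+1$ beliefs. The chair's belief is contrarian, but to leading order it moves only by jumps. The members' belief rises with the prior and drops at each jump, and the positions of the jumps depend on the parity of $N$. For even $N$ one jump lies at the neutral prior, where [1, Cor. 1] asserts that the truth is optimal. That assertion fails for all large even $N$ at every noise level. Prop. 1 shows that it also fails for every even $N$ when the noise is small.

Second, Thm. 2 gives the exact asymptotics of the optimal risk and the price of the chair's misconception. Both theorems rest on one Gaussian inequality, Lem. 1. It shows that the staircase descends. It also shows that the midpoint threshold maximizes the Chernoff information of a vote, a step that [1, Cor. 2] checks numerically.

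Useful incorrect beliefs were found earlier in sequential networks [3], [4]. For cooperative star networks, Tsitsiklis [5] proved that identical local rules attain the optimal exponent. Chen and Papamarcou [6] strengthened this to optimality within a constant factor, and Irving and Tsitsiklis [7] proved exact optimality for two Gaussian sensors. Common thresholds for $k$-out-of-$N$ fusion are studied in [8], and by saddlepoint methods in [9]. Our change of measure, and the periodic factor that it produces for lattice sums, go back to Bahadur and Ranga Rao [10].

Our setting differs from cooperative detection in two ways. With $k$-out-of-$N$ fusion the designer picks an integer, so jumps are natural, whereas every parameter here is continuous. Also, the fusion rule cannot be chosen freely, because one belief fixes both its cutoff and the weight it gives to a vote. Locating the optimum requires the risk to relative accuracy $o(1/N)$, which is beyond exponents and constant factors.

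Sec. II gives the model. Sec. III treats finite $N$, Sec. IV treats large $N$, and Sec. V concludes.

## II. Problem Description and Preliminary

### A. Model

The hypothesis $H\in\{0,1\}$ has prior $\mathbb P[H=0]=\pi_0\in(0,1)$. Agent $i\in\{0,\dots,N\}$ observes $Y_i=H+\sigma Z_i$, where the $Z_i$ are independent standard Gaussians. False alarms cost $c_{\sf FA}>0$ and missed detections cost $c_{\sf MD}>0$. Agent $i$ uses a belief $q_i$ in place of $\pi_0$. Put $\mu=1/\sigma$, $h=\mu/2$, and
$$L_i=\mu^2\left(Y_i-\tfrac12\right),\qquad \tau_i=\log\frac{c_{\sf FA}q_i}{c_{\sf MD}(1-q_i)},\qquad \ell=\log\frac{c_{\sf FA}\pi_0}{c_{\sf MD}(1-\pi_0)}.$$
Here $L_i$ is the log-likelihood ratio of $Y_i$. The prior is *neutral* if $\ell=0$.

Local agent $i\ge1$ votes $\widehat H_i=1$ if and only if $L_i>\tau_i$. Let $p_H(u;\tau)$ be the probability of vote $u$ at threshold $\tau$ under hypothesis $H$. With $Q$ the Gaussian tail function, $p_0(1;\tau)=Q(\tau/\mu+h)$ and $p_1(1;\tau)=Q(\tau/\mu-h)$. Write the log-likelihood ratio of a vote as
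$$w_u(\tau)=\log\frac{p_1(u;\tau)}{p_0(u;\tau)}=m(\tau)+\left(u-\tfrac12\right)d(\tau).$$

The fusion agent $0$ runs the Bayes test that would be correct if the prior and all local beliefs were $q_0$. Its true risk is
$$R_0=c_{\sf FA}\pi_0\,\mathbb P_0[\widehat H_0=1]+c_{\sf MD}(1-\pi_0)\,\mathbb P_1[\widehat H_0=0].$$
Let $R_0^*$ be the infimum over $\tau_0\in\mathbb R$ and $\tau_1,\dots,\tau_N\in[-\infty,\infty]$. Let $R_{\rm team}$ be the least risk over all one-bit local rules and all fusion rules. Likelihood ratio tests at the local agents suffice to attain $R_{\rm team}$ [11].

### B. Definition and Notation

Let $\phi$ and $\phi_\mu$ be the centered Gaussian densities of variance $1$ and $\mu^2$. Define
$$\theta(z)=\log\frac{Q(-z)}{Q(z)},\qquad \rho=\theta',\qquad T=1-2Q=\tanh\frac\theta2,\qquad \Psi(x)=\log\cosh\frac x2 .$$
The hazard rate $\gamma=\phi/Q$ is increasing and strictly convex [12], with $\gamma'(0)=2/\pi$. Direct computation gives
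$$\rho(z)=\gamma(z)+\gamma(-z),\qquad (T\rho)(z)=\gamma(z)-\gamma(-z),\qquad \rho'=\rho\,(T\rho-z).$$
With $A_0=\theta(\tau/\mu+h)$ and $A_1=\theta(\tau/\mu-h)$,
$$d(\tau)=A_0-A_1,\qquad m(\tau)=\Psi(A_0)-\Psi(A_1).$$
Thus $d(\cdot)$ is even and $m$ is odd. Since $(T\rho)'\ge2/\pi$, we have $m'\ge1/\pi$.

The following constants depend only on $\sigma$:
$$d=d(0)=2\theta(h),\qquad r=\frac{\rho(h)}\mu,\qquad \kappa=m'(0)=rT(h),\qquad \nu=1-\frac4d\tanh\frac d4\in(0,1),$$
$$b=\frac{\kappa(1-\kappa)}4,\qquad D=b-\frac{r^2\nu^2}4,\qquad \lambda=\frac{\kappa(1-\kappa)-r^2\nu}{\kappa(1-\kappa)-r^2\nu^2}.$$
Also $d''(0)=2\rho'(h)/\mu^2=r(2\kappa-1)$. This is positive by strict convexity of $\gamma$, so $\kappa>1/2$.

**Lemma 1.** *Let $\mathcal L(x)=\coth x-1/x$. Then $\rho(z)\mathcal L(\theta(z))<z$ for all $z>0$. Consequently $b>D>0$ and $0<\lambda<1$.*

*Proof:* See App. A. ∎

Throughout, $\sigma$ is fixed and $c,C$ denote positive constants. Asymptotic statements hold along every sequence with $N\to\infty$ and $\ell$ bounded, and are therefore uniform for bounded $\ell$.

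## III. Optimal Beliefs for Finite $N$

### A. Belief Update

Let $J=\sum_{i\ge1}\widehat H_i-N/2$. The fusion agent declares $1$ if and only if
$$L_0>\eta(\tau_0)-d(\tau_0)J,\qquad \eta(\tau_0)=\tau_0-Nm(\tau_0).\tag{1}$$
For $N\ge4$, $\eta$ is a decreasing bijection of $\mathbb R$ with
$$|\eta(\tau_0)|\ge(N/\pi-1)|\tau_0|.\tag{2}$$
A fusion agent who favors $H=0$ thinks that each vote is biased toward $0$, and its $N$ corrections outweigh its own preference.

We compare it with an *informed* fusion agent, who knows $\pi_0$ and all the local beliefs. Put $V=\sum_{i\ge1}w_{\widehat H_i}(\tau_i)$ and $S=L_0+V$, where a constant vote contributes $0$. The informed agent declares $1$ if and only if $S>\ell$.

For $s\in[0,1]$, let $\mathbb P_s$ have density proportional to $e^{sS}$ with respect to $\mathbb P_0$. Under $\mathbb P_s$ the votes and $L_0$ are independent, and $L_0\sim\mathcal N(\mu^2(s-\frac12),\mu^2)$. Define
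$$F(\tau,s)=\log\sum_u p_0(u;\tau)^{1-s}p_1(u;\tau)^s,\qquad F_*=F(0,\tfrac12),$$
$$G(s)=\sum_{i=1}^N\big(F(\tau_i,s)-F_*\big)+\frac{\mu^2}2\left(s-\tfrac12\right)^2,$$
$$M_N=\sqrt{c_{\sf FA}c_{\sf MD}\pi_0(1-\pi_0)}\;e^{-\mu^2/8}\,\sqrt{\frac2{\pi N}}\;\big(4Q(h)Q(-h)\big)^{N/2}.$$
The last factor of $M_N$ is $e^{NF_*}$. Let $\mathcal R=R_0/M_N$, and let $\mathcal B(\tau_1,\dots,\tau_N)$ be the informed agent's risk divided by $M_N$. A change of measure gives, for every $s$,
$$\mathcal B=\sqrt{\pi N/2}\;e^{G(s)}\,\mathbb E_s\,e^{-(s-1/2)S-|S-\ell|/2}.\tag{3}$$
At $s=1/2$ the expectation is $\mathbb E_{1/2}\psi(V-\ell)$, where
$$\psi(x)=\mathbb E\,e^{-|x+\mu Z_0|/2}.$$
The function $\psi$ is even and smooth, and it and each of its derivatives are $O(e^{-|x|/2})$.

Under $\mathbb P_{1/2}$ the two decisions have costs proportional to $e^{\mp(S-\ell)/2}$. Hence
$$\mathcal R-\mathcal B=\sqrt{\pi N/2}\;e^{G(1/2)}\,\mathbb E_{1/2}\,\varepsilon(\ell-V,\delta),\qquad \varepsilon(x,\delta)=\int_0^\delta2\sinh\frac y2\;\phi_\mu(x+y)\,\mathrm dy.\tag{4}$$
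Here $\delta=\eta(\tau_0)-d(\tau_0)J-(\ell-V)$ is the error in the fusion agent's cutoff. The function $\varepsilon$ increases as $\delta$ moves away from $0$, and $\varepsilon(x,\delta)\sim\delta^2\phi_\mu(x)/2$ as $\delta\to0$.

### B. The Neutral Prior

At $\ell=0$ the truthful tuple is a stationary point, by symmetry. It need not be a minimum.

**Proposition 1.** *Let $\ell=0$, $\sigma\le1/20$, and let $N\ge2$ be any even number. Arbitrarily close to the truthful tuple there is a tuple with $q_1=\dots=q_N$ and strictly smaller risk.*

*Proof:* We show that $\mathcal B$ has a strict local maximum at $0$ along the diagonal. A suitable fusion belief then tracks the informed rule to fourth order. Details are in App. B. ∎

This is a counterexample to [1, Cor. 1]. The argument given there holds the fusion belief at the truth, whereas the improvement moves it together with the local beliefs.

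## IV. Asymptotic Shape of the Optimal Beliefs

Three scales of the risk determine the optimal beliefs. The first is the exponent, which forces the local beliefs toward neutrality.

**Proposition 2.** *For all $\tau\in[-\infty,\infty]$ and $s\in[0,1]$,*
$$F(\tau,s)-F_*\ge c\left(\min\{\tau^2,1\}+(s-\tfrac12)^2\right).$$
*Moreover $F_{\tau\tau}(0,\frac12)=b$. In particular, $\tau=0$ is the unique maximizer of the Chernoff information of a vote.*

*Proof:* See App. C. ∎

The second scale is the constant factor. The votes move the fusion agent's cutoff on a lattice of spacing about $d$. The position of this lattice enters the risk through
$$\Phi(x)=\sum_{k\in\mathbb Z}\psi(x+kd).$$

**Lemma 2.** *The even $d$-periodic function $\Phi$ is strictly decreasing on $[0,d/2]$. Its minimum is $\Phi_*=\Phi(d/2)$.*

*Proof:* On the circle of length $d$, $\Phi$ is the convolution of $g(y)=\cosh((d-2|y|)/4)/\sinh(d/4)$, $|y|\le d/2$, with the periodization $\vartheta$ of $\phi_\mu$. By Jacobi's triple product, $\vartheta$ is even and strictly decreasing on $[0,d/2]$. For $0<x<d/2$,
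$$\Phi'(x)=\int_0^{d/2}g'(y)\,[\vartheta(x-y)-\vartheta(x+y)]\,\mathrm dy<0,$$
because $g'<0$ there and $x-y$ is closer to $d\mathbb Z$ than $x+y$ is. ∎

Shifting every local threshold by $O(1/N)$ moves the lattice by $O(1)$, at a relative cost of only $O(1/N)$. The optimum therefore locks the lattice into its best position. This confines the intercept $\eta(\tau_0)$ to the vicinity of
$$\Gamma_N=\begin{cases}d\,\mathbb Z,&N\text{ odd},\\ d\,(\mathbb Z+\frac12),&N\text{ even}.\end{cases}$$
The third scale, the term of order $1/N$, selects a point of $\Gamma_N$.

**Theorem 1.** *For all large $N$ an optimal belief tuple exists. For every optimal tuple there is $t\in\Gamma_N$ with $|t-\lambda\ell|\le d/2+o(1)$ such that*
$$N\tau_0^*=-\frac t\kappa+o(1),\qquad N\tau_i^*=\frac{\ell-t}\kappa+o(1)\quad(1\le i\le N).$$
*The error terms are uniform in $i$ and in bounded $\ell$. The local log-odds $\tau_1^*,\dots,\tau_N^*$ differ from one another by $O(N^{-2})$.*

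*Proof:* App. D analyzes the informed risk $\mathcal B$, and App. E transfers the analysis to $\mathcal R$. ∎

Thus $t$ is obtained by rounding $\lambda\ell$ to $\Gamma_N$. The fusion belief is a staircase in $\ell$, and it descends because $\lambda>0$. The local belief has slope $1/\kappa$ and drops by $d/\kappa$ whenever $\lambda\ell$ passes a midpoint of $\Gamma_N$. For $\sigma=1$ we have $d\approx1.614$, $\kappa\approx0.632$, and $\lambda\approx0.416$. With equal costs, the central steps are as follows.

| $N$ | Range of $\pi_0$ | $\lim N\tau_0^*$ | $\lim N\tau_i^*$ |
|---|---|---|---|
| odd | $(0.126,\ 0.874)$ | $0$ | $1.58\,\ell$ |
| odd | $(0.874,\ 0.997)$ | $-2.55$ | $1.58\,\ell-2.55$ |
| even | $(0.020,\ 0.5)$ | $1.28$ | $1.58\,\ell+1.28$ |
| even | $(0.5,\ 0.980)$ | $-1.28$ | $1.58\,\ell-1.28$ |

**Corollary 1.** *Fix the parity of $N$.*

*(a) Let $I$ be an open interval of values of $\ell$ on which $\lambda\ell$ passes a midpoint of $\Gamma_N$. For large $N$, however optimal tuples are selected, no agent's belief is continuous on $I$ and no local belief is monotone on $I$. In particular, no Prelec function is optimal.*

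*(b) Let $c_{\sf FA}=c_{\sf MD}$ and $1/2<\pi_0<Q(-h)$. For large even $N$, all $N+1$ optimal beliefs are less than $1/2$.*

*Proof:* For (a), both $-\kappa N\tau_0^*$ and $\ell-\kappa N\tau_i^*$ stay within $o(1)$ of the discrete set $\Gamma_N$ on a bounded subinterval. They lie near different points of $\Gamma_N$ on the two sides of the midpoint, so they are not continuous. The limit of $N\tau_i^*$ rises and then drops, so it is not monotone. Prelec functions are continuous and increasing. For (b), we have $0<\ell<d/2$, so $t=d/2$ and both limits in Thm. 1 are negative. ∎

We now turn to the risk.

**Theorem 2.** *We have*
$$R_0^*=M_N\big(\Phi_*+O(1/N)\big),\qquad 1\le\frac{R_0^*}{R_{\rm team}}\le1+O(N^{-4}).$$
*If $\ell$ and the parity of $N$ are fixed, and $\lambda\ell$ has a unique nearest point $t\in\Gamma_N$, then*
$$N^4\left(\frac{R_0^*}{R_{\rm team}}-1\right)\longrightarrow\ \ell^2(\ell-2t)^2\;\frac{r^2(2\kappa-1)^2}{8\kappa^4d^2\,\Phi_*}\sum_{y\in d(\mathbb Z+1/2)}y^2\phi_\mu(y).$$

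*Proof:* The fusion belief can be chosen to make the intercept in (1) correct. The weight of a vote is then wrong by $O(N^{-2})$, and the loss (4) is quadratic in this error. Details are in App. E. ∎

**Corollary 2.** *At the neutral prior, the ratio of the truthful risk to $R_0^*$ tends to $\Phi(0)/\Phi(d/2)>1$ along even $N$. This limit tends to infinity as $\sigma\to0$.*

*Proof:* At the truthful tuple $\mathcal R=\mathcal B$, and $\mathcal B\to\Phi(0)$ by (5) in App. D. Apply Thm. 2 and Lem. 2. For the last claim, $\Phi(0)\ge\psi(0)\ge c/\mu$ for large $\mu$. On the other hand, $\psi(y)\le e^{-|y|/8+\mu^2/128}$ and $d\ge\mu^2/4$, so $\Phi(d/2)=O(e^{-\mu^2/128})$. ∎

## V. Conclusion and Discussion

In a large Gaussian star network, the optimal beliefs are determined by rounding $\lambda\ell$ to a lattice. Their slow trend agrees with [1]: the local agents lean toward the prior and the fusion agent leans against it. The beliefs themselves are discontinuous.

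Correct placement of the lattice is worth a constant factor in risk, while the choice among nearby lattice points is worth only $1+O(1/N)$. A designer who wants a smooth rule can therefore stay on one tooth. Fix $t\in\Gamma_N$, solve $\eta(\tau_0)=t$, and set $\tau_i=(\ell-t)/(\kappa N)$. By (4) and (5), this is within a factor $1+O(1/N)$ of optimal, although the fusion belief ignores the prior.

The jumps are faint at $\sigma=1$, where the first Fourier mode of $\Phi$ has relative amplitude about $1.7\times10^{-5}$. A heuristic comparison of its curvature with the $1/N$ term suggests that they first appear at several hundred agents. This would be consistent with the smooth plots in [1], but we have not proved it. Finding the least $N$ at which jumps occur remains open, as does the extension to other noise distributions.

## Appendix A: Proof of Lem. 1

Write $\mathcal L=\mathcal L(\theta)$, $\mathcal L'=\mathcal L'(\theta)$, and $v=Q(z)Q(-z)$. Then $\rho=\phi/v$ and $v'=-T\phi$. The claim is that $E(z)=v/\mathcal L-\phi/z$ is positive. Since $E(\infty)=0$, it suffices to show $E'<0$.

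Put $k=T-\mathcal L=1/\theta-1/\sinh\theta$. Then $\mathcal L'=k(1/\theta+1/\sinh\theta)$, so $T\mathcal L+\mathcal L'-\mathcal L^2=k/T$. Therefore
$$E'=\phi\left[\frac1{z^2}-\frac{T\mathcal L+\mathcal L'-\mathcal L^2}{\mathcal L^2}\right]=\phi\left[\frac1{z^2}-\frac k{T\mathcal L^2}\right].$$
We show that $T\mathcal L^2/k\le\theta\mathcal L<z^2$.

With $x=\theta/2$, the first inequality rearranges to the hyperbolic Wilker inequality
$$(\sinh x/x)^2+\tanh x/x\ge2.$$
By the AM–GM inequality, this follows from Lazarević's inequality $\sinh^3x\ge x^3\cosh x$, which holds termwise in the power series.

For the second, $4\sinh\theta-3\theta\le\frac12\sinh2\theta$ also holds termwise. This is equivalent to $(\theta\coth\theta)'\le\frac43\tanh(\theta/2)$, so $\theta\mathcal L\le\frac83\Psi(\theta)$. Pólya's inequality $T^2\le1-e^{-2z^2/\pi}$ [13] says that $z^2\ge\pi\Psi(\theta)$. Since $\pi>8/3$, the claim follows.

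At $z=h$ the claim reads $2r\mathcal L(d/2)<1$, and $2T(h)\mathcal L(d/2)=T(h)^2+\nu$. Hence $\kappa^2+r^2\nu<\kappa$. Thus $\kappa(1-\kappa)>r^2\nu>r^2\nu^2$, which gives the remaining assertions. ∎

## Appendix B: Proof of Prop. 1

Let all local thresholds equal $\tau$. Let $S'$ be $S$ with one vote omitted, and put $X=S'+m(\tau)$. The omitted vote is pivotal for the informed agent on the event $\mathcal A=\{|X|<d(\tau)/2\}$. By the envelope theorem, $\mathrm d\mathcal B/\mathrm d\tau$ is a positive smooth multiple of $e^\tau\mathbb P_1[\mathcal A]-\mathbb P_0[\mathcal A]$. Moreover,
$$\frac{\mathbb P_0[\mathcal A]}{\mathbb P_1[\mathcal A]}=e^{m(\tau)}\,\frac{\mathbb E_{1/2}[e^{-X/2};\mathcal A]}{\mathbb E_{1/2}[e^{X/2};\mathcal A]}.$$

Here $X=Nm(\tau)+d(\tau)J'+L_0$, where $J'$ is the centered count of the other $N-1$ votes. Under $\mathbb P_{1/2}$ a vote has log-odds $-(A_0+A_1)/2=-r\tau+O(\tau^3)$. At $\tau=0$, the joint density of $(J',X)$ is therefore symmetric and has logarithmic derivative $-rJ'+N\kappa L_0/\mu^2$ in $\tau$. Since $d'(0)=0$, the second derivative of $\mathcal B$ at $0$ is negative if and only if
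$$\mathbb E_{1/2}\left[2\sinh\tfrac X2\,\left(rJ'-N\kappa L_0/\mu^2\right)-(1-\kappa)\cosh\tfrac X2\,;\ \mathcal A\right]>0.$$

For even $N$, symmetry lets us restrict to $J'=n-\frac12$ with $n\ge1$. These values have binomial weights $\omega_n\le\omega_1$. Put $x=-L_0$ and $k=2N\kappa/\mu^2$. The expectation is a positive multiple of
$$\sum_{n\ge1}\omega_n\int_{(n-1)d}^{nd}\Big[e^{((n-1)d-x)/2}\big((2n-1)r+\kappa-1+kx\big)-e^{(x-nd)/2}\big((2n-1)r+1-\kappa+kx\big)\Big]e^{-x^2/2\mu^2}\,\mathrm dx .$$

Now $h\ge10$. The standard bounds $h/(h^2+1)<Q(h)/\phi(h)<(h^2+2)/(h^3+3h)$ give
$$r+\kappa=\frac{\gamma(h)}h>1+\frac1{h^2+2},\qquad r<1,\qquad h^2\le d\le2h^2=\frac{\mu^2}2.$$
The first term in the bracket is therefore always positive. Keeping only $n=1$ and $x\le4$, it contributes at least $\omega_1\big(1/(h^2+2)+k\big)$.

In the second term, $(2n-1)r+1-\kappa\le2+2x/d$. Because $d\le\mu^2/2$, the product of the two exponentials is at most $e^{-\max(x,d)^2/2\mu^2}$. The second term thus subtracts at most
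$$\omega_1\int_0^\infty\left(2+\frac{2x}d+kx\right)e^{-\max(x,d)^2/2\mu^2}\,\mathrm dx\le\omega_1e^{-h^2/8}\left(6h^2+16+k(2h^4+4h^2)\right).$$
For $h\ge10$ we have $(h^2+2)(6h^2+16)e^{-h^2/8}<1/4$, so the total is positive. Hence $\mathcal B(\tau,\dots,\tau)\le\mathcal B(0,\dots,0)-c\tau^2$ near $0$.

Finally, $\eta'(0)=1-N\kappa\ne0$, so there is $\tau_0=O(\tau)$ with $\eta(\tau_0)=-Nm(\tau)$. Then $\delta=(d(\tau)-d(\tau_0))J=O(\tau^2)$, and (4) gives $\mathcal R=\mathcal B+O(\tau^4)$. At the truthful tuple $\mathcal R=\mathcal B$, which completes the proof. ∎

## Appendix C: Proof of Prop. 2

With $A_s=(1-s)A_0+sA_1$,
$$F=\Psi(A_s)-(1-s)\Psi(A_0)-s\Psi(A_1).$$
This function extends continuously to $[-\infty,\infty]\times[0,1]$. It vanishes on the boundary and is negative inside, so its minimum is at a critical point. Also $F(-\tau,1-s)=F(\tau,s)$.

Suppose that a critical point has $\tau>0$. Put $z_0=\tau/\mu+h$ and $z_1=\tau/\mu-h$, so that $|z_1|<z_0$ and $|A_1|<A_0$. The equation $F_s=0$ says
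$$\Psi'(A_s)=\frac{\Psi(A_0)-\Psi(A_1)}{A_0-A_1}>0,$$
so $A_s>0$. Define
$$U(x,y)=\frac{\Psi'(x)-\Psi'(y)}{x-y}=\frac{\sinh((x-y)/2)}{2(x-y)\cosh(x/2)\cosh(y/2)}.$$
Then
$$\mu F_\tau=s(1-s)(A_0-A_1)\big[\rho(z_1)U(A_s,A_1)-\rho(z_0)U(A_s,A_0)\big].$$

Since $\log(\sinh x/x)$ is convex, $U(x,A_1)/U(x,A_0)$ is increasing in $x$. It is therefore at least as large at $x=A_s$ as at $x=0$. The even function $\chi(z)=\rho(z)U(0,\theta(z))=\rho T/(2\theta)$ satisfies
$$(\log\chi)'=\rho\,\mathcal L(\theta)-z<0\qquad(z>0)$$
by Lem. 1. So $\chi(z_1)>\chi(z_0)$, and hence $F_\tau>0$, a contradiction.

Every critical point thus has $\tau=0$, and then $s=1/2$. Differentiating at $(0,\frac12)$ gives
$$F_{\tau\tau}=b,\qquad F_{ss}=d^2/4,\qquad F_{\tau s}=-dr\nu/4.$$
The Hessian has determinant $d^2D/4>0$. The minimum is unique and nondegenerate, and compactness gives the stated bound. ∎

## Appendix D: The Informed Risk

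We use the local limit theorem for a sum $K$ of independent Bernoulli variables with variance $v$ [14]:
$$\sup_k\left|\sqrt v\,\mathbb P[K=k]-\phi\big((k-\mathbb EK)/\sqrt v\big)\right|\le C/\sqrt v.$$

**Lemma 3.** *Suppose $\sum_i\min\{\tau_i^2,1\}=O(1)$, $s\to1/2$, and $\mathbb E_sV=o(\sqrt N)$. There are random variables $W=W_N$ such that*
$$\sqrt{\pi N/2}\;\mathbb E_sf(V+x)=\mathbb E\sum_{k\in\mathbb Z}f(x+W+kd)+o(1),$$
*uniformly for bounded $x$ and for $f$ with $|f(y)|+|f'(y)|\le Ce^{-|y|/4}$.*

*Proof:* First, $\mathbb E_s|w_{\widehat H_i}(\tau_i)|^3$ is bounded uniformly in $\tau_i$ and $s$. Indeed, the tilted probability of vote $u$ is at most $e^{-F_*}\max_Hp_H(u;\tau_i)$, and this has Gaussian decay wherever $w_u$ grows polynomially.

Let $\mathcal G=\{i:|\tau_i|\le N^{-1/3}\}$, which omits $O(N^{2/3})$ agents. Write $V=dK+\Xi+W$, where
$$K=\sum_{i\in\mathcal G}\widehat H_i,\qquad \Xi=\sum_{i\in\mathcal G}(d(\tau_i)-d)\big(\widehat H_i-\mathbb E_s\widehat H_i\big).$$
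Then $W$ depends only on the omitted votes. It is independent of $K$ and has variance $O(N^{2/3})$. Also $K$ has variance $(1+o(1))N/4$.

We have $\sum_{\mathcal G}(d(\tau_i)-d)^2\le C\sum_{\mathcal G}\tau_i^4=O(N^{-2/3})$. By Hoeffding's inequality, $|\Xi|\le N^{-1/4}$ except with probability $O(e^{-cN^{1/6}})$. Since $\max_k\mathbb P_s[K=k]=O(N^{-1/2})$, deleting $\Xi$ changes $\mathbb E_sf(V+x)$ by $O(N^{-3/4})$.

Now condition on $W$. The local limit theorem gives
$$\sqrt{\pi N/2}\,\mathbb P_s[K=k]=e^{-2(k-\mathbb E_sK)^2/N}+o(1)$$
uniformly in $k$. The function $f(x+W+kd)$ decays exponentially away from $k=-W/d$. Moreover, $W+d\,\mathbb E_sK=\mathbb E_sV+(W-\mathbb E_sW)$ is $o(\sqrt N)$ in probability. Dominated convergence finishes the proof. ∎

**Lemma 4.** *If $\mathcal B\le\Phi_*+o(1)$, then $\sum_{i\ge1}\tau_i^2\to0$.*

*Proof:* Choose $s\in(0,1)$ to minimize $G$, so that $\mathbb E_sS=0$. The integrand in (3) is at least $e^{-|\ell|/2-|S|}$. Jensen's inequality and the moment bound in the preceding proof give $G(s)=O(\sqrt N)$.

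By Prop. 2, all but $O(\sqrt N)$ agents have $|\tau_i|\le1$. So $\operatorname{Var}_sS$ is of exact order $N$. The Berry–Esseen theorem now gives $\mathbb P_s[|S|\le C]\ge c/\sqrt N$ for a large enough constant $C$. Inserting this in (3) yields $G(s)=O(1)$. By Prop. 2 again,
$$\sum_i\min\{\tau_i^2,1\}=O(1),\qquad s-\tfrac12=O(N^{-1/2}).$$

Since $\mathbb E_sV=-\mu^2(s-\frac12)$, Lem. 3 applies to
$$f(y)=\mathbb E_s\,e^{-(s-1/2)(y+L_0)-|y+L_0-\ell|/2}.$$
The periodization of $f$ is $\Phi(\cdot-\ell)+o(1)$, uniformly. Hence $\mathcal B\ge e^{G(s)}(\Phi_*-o(1))$, which forces $G(s)\to0$. Prop. 2 gives the claim. ∎

Write $\bar\tau$ for the mean of the local thresholds, and $\mathbf 1$ for the all-ones vector.

**Lemma 5.** *If $\sum_{i\ge1}\tau_i^2\to0$, then for large $N$,*
$$\mathcal B(\tau_1,\dots,\tau_N)\ge\mathcal B(\bar\tau\mathbf 1)+c\sum_i(\tau_i-\bar\tau)^2.$$

*Proof:* Fix $i\ne j$, and let $V'$ be $V$ with these two votes omitted. Put $g_u(\tau)=\sqrt{p_0(u;\tau)p_1(u;\tau)}$ and
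$$\Upsilon_f(\tau,\tau')=e^{-2F_*}\sum_{u,u'}g_u(\tau)g_{u'}(\tau')\,f\big(w_u(\tau)+w_{u'}(\tau')\big).$$
By (3), $\mathcal B$ equals $\Upsilon_{f_N}(\tau_i,\tau_j)$ times a factor that is at least $1$ and does not involve $\tau_i,\tau_j$. Here
$$f_N(x)=\sqrt{\pi N/2}\,\mathbb E_{1/2}\psi(V'+x-\ell).$$

We have $\mathbb E_{1/2}V'=O(\sum_k|\tau_k|)=o(\sqrt N)$. Apply Lem. 3 to $\psi$, $\psi'$, and $\psi''$. On bounded sets, $f_N$ is then within $o(1)$ in $C^2$ of $f=\mathbb E\Phi(\cdot-\ell+W)$. This $f$ is $d$-periodic, is at least $\Phi_*$, and has uniformly bounded derivatives.

Modulo $d$,
$$w_u(\tau)+w_{u'}(-\tau)\equiv(u+u'-1)(d(\tau)-d),$$
and the right side is $O(\tau^2)$. Since $g_0(0)=g_1(0)$, the $f'(0)$ terms cancel at order $\tau^2$. Thus
$$\Upsilon_f(\tau,-\tau)=e^{2(F(\tau,1/2)-F_*)}f(0)+O(|\tau|^3)=(1+b\tau^2)f(0)+O(|\tau|^3).$$
So $(\partial_i-\partial_j)^2\Upsilon_f=2bf(0)\ge2b\Phi_*$ at the origin. It follows that $(\partial_i-\partial_j)^2\mathcal B\ge b\Phi_*$ for large $N$, throughout any ball about the origin whose radius tends to $0$.

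Because $\mathcal B$ is symmetric, this implies $(\tau_i-\tau_j)(\partial_i-\partial_j)\mathcal B\ge c(\tau_i-\tau_j)^2$ in that ball. Summing over pairs and dividing by $N$ gives
$$\sum_i(\tau_i-\bar\tau)\,\partial_i\mathcal B\ge c\sum_i(\tau_i-\bar\tau)^2.$$
Integrate along the segment from $\bar\tau\mathbf 1$ to $(\tau_1,\dots,\tau_N)$. ∎

**Lemma 6.** *Let $t^\circ$ be a point of $\Gamma_N$ nearest to $\lambda\ell$. Let $\mathcal B^\circ$ be the value of $\mathcal B$ at the common threshold $(\ell-t^\circ)/(\kappa N)$. Then $\mathcal B^\circ=\Phi_*+O(1/N)$. If $a=o(\sqrt N)$ and $\mathcal B(a\mathbf 1/N)\le\mathcal B^\circ+o(1/N)$, then $\mathcal B(a\mathbf 1/N)=\Phi_*+O(1/N)$ and*
$$a=\frac{\ell-t}\kappa+o(1)\quad\text{for some }t\in\Gamma_N\text{ with }|t-\lambda\ell|\le\frac d2+o(1).$$

*Proof:* Put $\tau=a/N$, $x=\ell-\kappa a$, and $\xi=\ell/d+r\nu a/4$. For $k=0,1,2$ let
$$\Phi_k=\sum_{j\in\mathbb Z+N/2}(dj-x)^k\,\psi(dj-x).$$
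These sums are bounded. By Lem. 2, $\Phi_0\ge\Phi_*$, with equality exactly when $x\in\Gamma_N$. In that case $\Phi_1=0$ by symmetry, and $\Phi_2$ does not depend on $x$. We claim that
$$\mathcal B(\tau\mathbf 1)=\Phi_0+\frac1N\left[\left(\frac{ba^2}2-2\xi^2-\frac14\right)\Phi_0-\frac{4\xi}d\Phi_1-\frac2{d^2}\Phi_2\right]+o\left(\frac{1+a^2}N\right).\tag{5}$$

By (3),
$$\mathcal B(\tau\mathbf 1)=e^{G(1/2)}\sum_j\sqrt{\pi N/2}\;\mathbb P_{1/2}[J=j]\;\psi\big(Nm(\tau)+d(\tau)j-\ell\big),$$
and $G(1/2)=ba^2/(2N)+O(a^4/N^3)$. Put $y=dj-x$. The terms with $|y|>5\log N$ contribute $O(N^{-2})$.

For the remaining terms, $|j|=O(|a|+\log N)=o(\sqrt N)$, and the argument of $\psi$ is $y+O(N|\tau|^3+\tau^2|j|)$. Each vote has log-odds $-r\tau+O(\tau^3)$ under $\mathbb P_{1/2}$. Stirling's formula therefore gives
$$\log\left(\sqrt{\pi N/2}\;\mathbb P_{1/2}[J=j]\right)=-\frac{2(j+ra/4)^2+1/4}N+O\left(\frac{1+a^2+j^2}{N^2}\right).$$
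All these errors are $o((1+a^2)/N)$. Also $j+ra/4=\xi+y/d$. Expanding the exponential and summing against $\psi$ proves (5).

Completing the square, and using $\kappa/d=r(1-\nu)/4$, gives
$$\frac{ba^2}2-2\xi^2=\frac D{2\kappa^2}(x-\lambda\ell)^2+(\text{a function of }\ell\text{ alone}).\tag{6}$$
Taking $x=t^\circ$ in (5) gives the estimate for $\mathcal B^\circ$.

Now suppose $\mathcal B(\tau\mathbf 1)\le\mathcal B^\circ+o(1/N)$. Since $D>0$ and $\Phi_0\ge\Phi_*$, (5) and (6) force $a=O(1)$. They then force $\Phi_0=\Phi_*+O(1/N)$. By Lem. 2, $x=t+o(1)$ for some $t\in\Gamma_N$. Hence $\Phi_1\to0$, and $\Phi_2$ tends to its value on $\Gamma_N$. Using $\Phi_0\ge\Phi_*$ once more and comparing the $1/N$ terms,
$$(t-\lambda\ell)^2\le(t^\circ-\lambda\ell)^2+o(1)\le d^2/4+o(1).\qquad∎$$

## Appendix E: Proofs of Thms. 1 and 2

*An upper bound.* The minimum $\mathcal B^*=R_{\rm team}/M_N$ of $\mathcal B$ is attained on $[-\infty,\infty]^N$ and is at most $\mathcal B^\circ$. By Lems. 4–6, for large $N$ it is attained at a common threshold $\tau=O(1/N)$, and $\mathcal B^*=\Phi_*+O(1/N)$.

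Give every local agent this threshold, and choose $\tau_0$ with $\eta(\tau_0)=\ell-Nm(\tau)$. By (2), $\tau_0=O(1/N)$. Since $d(\cdot)$ is even,
$$\delta=(d(\tau)-d(\tau_0))J=O(|J|/N^2).$$
In (4), the factors $\sqrt N\,\mathbb P_{1/2}[J=j]$ are bounded and $\phi_\mu$ has Gaussian decay in $j$. This tuple therefore has $\mathcal R\le\mathcal B^*+O(N^{-4})$. Since always $\mathcal R\ge\mathcal B\ge\mathcal B^*$, the first display of Thm. 2 follows.

*Location of the optimum.* Take any tuples whose risk is no larger than that of the tuple just constructed. Both $\mathcal B-\mathcal B^*$ and $\mathcal R-\mathcal B$ are then $O(N^{-4})$. Lems. 4 and 5 give
$$N\bar\tau^2\to0,\qquad \sum_{i\ge1}(\tau_i-\bar\tau)^2=O(N^{-4}),\qquad \mathcal B(\bar\tau\mathbf 1)\le\mathcal B^*+O(N^{-4}).$$
Lem. 6 gives $N\bar\tau=(\ell-t)/\kappa+o(1)$, with $t$ as in Thm. 1. This proves the claims about the local beliefs.

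Next, $\sum_i|d(\tau_i)-d(\bar\tau)|\le CN^{-1}\sum_i|\tau_i-\bar\tau|=O(N^{-5/2})$. Hence, for every pattern of votes,
$$\ell-V=\ell-\sum_{i\ge1}m(\tau_i)-d(\bar\tau)J+O(N^{-5/2}).\tag{7}$$
For bounded $J$ this equals $t-dJ+o(1)$.

Under $\mathbb P_{1/2}$ the count $J$ has bounded mean. So $\sqrt{\pi N/2}\,\mathbb P_{1/2}[J=j]\to1$ for bounded $j$, and also $G(1/2)\to0$. Since the left side of (4) tends to $0$, the cutoff error $\delta$ must tend to $0$ for each bounded $j$. That is,
$$\eta(\tau_0)-d(\tau_0)j=t-dj+o(1).$$
Two consecutive values of $j$ give $\eta(\tau_0)=t+o(1)$. By (2), $\tau_0=O(1/N)$, so $\eta(\tau_0)=-\kappa N\tau_0+o(1)$. Therefore $N\tau_0=-t/\kappa+o(1)$.

In particular, for large $N$ the tuples under consideration form a nonempty compact subset of $\mathbb R^{N+1}$. So the minimum of $\mathcal R$ is attained, and Thm. 1 is proved.

*The constant in Thm. 2.* Now fix $\ell$ and the parity of $N$, and suppose that the nearest point $t$ is unique. By (7), an optimal tuple has
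$$\delta=\zeta+\Delta J+O(N^{-5/2}),\qquad \zeta=\eta(\tau_0)-\ell+\sum_{i\ge1}m(\tau_i),\qquad \Delta=d(\bar\tau)-d(\tau_0).$$
By Thm. 1,
$$N^2\Delta\to\Delta_\infty=\frac{d''(0)}2\cdot\frac{(\ell-t)^2-t^2}{\kappa^2}=\frac{r(2\kappa-1)\,\ell(\ell-2t)}{2\kappa^2}.$$
The bound $\mathcal R-\mathcal B=O(N^{-4})$ forces $N^2\zeta$ to be bounded. Along a subsequence on which $N^2\zeta\to\zeta_\infty$, (4) and dominated convergence give
$$N^4(\mathcal R-\mathcal B)\to\frac12\sum_{j\in\mathbb Z+N/2}(\zeta_\infty+\Delta_\infty j)^2\,\phi_\mu(t-dj).$$
The points $t-dj$ form the symmetric set $d(\mathbb Z+\frac12)$. The sum is therefore least at $\zeta_\infty=-\Delta_\infty t/d$, where the limit equals
$$\frac{\Delta_\infty^2}{2d^2}\sum_{y\in d(\mathbb Z+1/2)}y^2\phi_\mu(y).$$
Since $\mathcal B\ge\mathcal B^*$, this is a lower bound for $\liminf N^4(\mathcal R-\mathcal B^*)$.

For the matching upper bound, use the team's common threshold, which has the same $t$ by Lem. 6. Choose $\tau_0$ so that $\zeta=-\Delta_\infty t/(dN^2)$, which is possible because $\eta$ is onto. Then $N\tau_0\to-t/\kappa$, and the same computation shows that the bound is attained. Dividing by $\mathcal B^*\to\Phi_*$ completes the proof. ∎
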